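\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tp}{\operatorname{top}}

\title{Half-Space Separation in Finite Closure Systems\\ of Bounded VC-Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Seiffarth, Horv\'ath, and Wrobel asked whether the number of closure operator calls needed for separation in finite closure systems can be characterized by the VC-dimension.
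We answer this question for closure systems on $n$ elements of VC-dimension at most $d$, where $d\ge 2$ is fixed.
Half-space separation requires $\Omega(n^{\lfloor d/2\rfloor})$ calls, even for randomized algorithms.
This bound is attained by a randomized algorithm for every $d\ge2$ and by a deterministic one for every $d\ge 4$.
Both algorithms rest on an extremal result: such a closure system has only $O(n^{\lfloor d/2\rfloor})$ half-spaces, whereas Sauer's lemma gives $O(n^d)$.
In contrast, a maximal closed set separation costs $\Theta(n)$ calls and one of maximum size costs $\Theta(n^d)$ calls.
For $d\ge3$, deciding the Kakutani property requires $\Omega(n^{\lceil d/2\rceil})$ calls.
\end{abstract}

\section{Introduction}

We study the following problem. A closure system on a set $E$ of $n$ elements is accessible only through its closure operator. Given $A,B\subseteq E$, decide whether $E$ can be partitioned into two closed sets, one containing $A$ and the other containing $B$. The two parts of such a partition are called \emph{half-spaces}. The problem is an abstract form of separating two point sets in Euclidean space by a hyperplane.

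Seiffarth, Horv\'ath, and Wrobel~\cite{SHW} introduced this problem and proved it NP-hard. They also gave a greedy algorithm that finds a \emph{maximal} pair of disjoint closed sets containing $A$ and $B$ with at most $2n-2$ closure operator calls. At the end of their paper they propose to study both problems for closure systems of bounded \emph{VC-dimension}, and they ask whether this parameter characterizes the necessary number of calls.

The starting point is that in a closure system of VC-dimension at most $d$, every closed set is the closure of at most $d$ elements. Hence $O(n^d)$ calls reveal the entire system. We show that for half-space separation the exponent can be lowered to $\lfloor d/2\rfloor$ and no further.

For the \emph{lower bound} we construct, for every $k\ge1$, a closure system of VC-dimension at most $2k$ in which two elements cannot be separated. It can be modified in $\Omega(n^k)$ ways so that they become separable, the VC-dimension stays at most $2k$, and no call detects more than one of the modifications.

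For the \emph{upper bound} we prove that a closure system of VC-dimension at most $d$ has $O(n^{\lfloor d/2\rfloor})$ half-spaces. Informally, a half-space can move in two directions along each of its degrees of freedom, so every degree of freedom uses up two units of VC-dimension. We then list all half-spaces with $O(n^{\lfloor d/2\rfloor})$ calls. A randomized algorithm achieves this in expectation for every $d\ge2$, and a deterministic one achieves it for $d\ge4$. For $d\in\{2,3\}$ the deterministic algorithm loses a factor of $\log n$. The constants in these upper bounds depend on $d$ and are very large.

The other problems of~\cite{SHW} depend on $d$ in different ways, as Table~\ref{tab} shows. In particular, for odd $d\ge3$ it takes more calls to recognize \emph{Kakutani} closure systems, in which any two disjoint closed sets can be separated by half-spaces, than to list all half-spaces.

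\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Problem & Lower bound & Upper bound\\
\midrule
Maximal closed set separation & $\Omega(n)$ & $2n-2$ \cite{SHW}\\
Half-space separation & $\Omega(n^{\lfloor d/2\rfloor})$ & $O(n^{\lfloor d/2\rfloor})$\\
Maximum closed set separation & $\Omega(n^d)$ & $O(n^d)$\\
Kakutani problem ($d\ge3$) & $\Omega(n^{\lceil d/2\rceil})$ & $O(n^d)$\\
\bottomrule
\end{tabular}
\caption{Closure operator calls for VC-dimension at most $d$, with $d\ge2$ fixed. The lower bounds hold for randomized algorithms. The upper bounds are deterministic, except for half-space separation with $d\in\{2,3\}$.}
\label{tab}
\end{table}

Section~\ref{sec:related} reviews related work and Section~\ref{sec:prelim} introduces the notation. Section~\ref{sec:hss} contains the results on half-space separation. Section~\ref{sec:max} treats maximal and maximum closed set separation, and Section~\ref{sec:kak} treats the Kakutani problem. Section~\ref{sec:concl} lists open questions.

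\section{Related Work}\label{sec:related}

The lower bounds on closure operator calls in~\cite{SHW} concern maximal closed set separation and the Kakutani problem, and they do not involve the VC-dimension. Half-space separation has since been solved in polynomial time for the monophonic convexity of graphs~\cite{ENV,BCET} and for the geodesic convexity of several graph classes~\cite{Nair}. These algorithms use the underlying graph.

The closest general result is due to Chepoi~\cite[Sect.~8.2]{Chepoi}. He deduces from Sauer's lemma~\cite{Sauer} that a convexity space with Radon number $r$ has $O(n^r)$ half-spaces, and he solves the separation problem by listing them. The Radon number is at most the VC-dimension plus one. For this fact, and for the many equivalent descriptions of the VC-dimension of a closure system, see Cho, Holmsen, Jung, and Liu~\cite{CHJL}. We are not aware of an earlier bound with exponent below $d$ for the number of half-spaces or for the number of calls.

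The exponent $\lfloor d/2\rfloor$ also occurs in a theorem of Dvir and Moran~\cite{DM}: a family has $O(n^{\lfloor d/2\rfloor})$ members if its pairwise symmetric differences have VC-dimension at most $d$. Cambie, Gir\~ao, and Kang~\cite{CGK} used a product of chains to show that this fails if symmetric differences are replaced by unions and intersections. Our bound recovers the exponent for families that are closed under complementation and whose arbitrary intersections have VC-dimension at most $d$. It is not a special case of~\cite{DM} (see Example~\ref{ex:paths}).

Our proof of this bound combines a decomposition theorem of Atminas~\cite{Atminas} with the block argument of Marcus and Tardos~\cite{MT}, in the multidimensional form of Klazar and Marcus~\cite{KM}. The randomized algorithm is an incremental construction in the style of Clarkson and Shor~\cite{CS}, and we bound its cost by backwards analysis~\cite{Seidel}.

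\section{Preliminaries}\label{sec:prelim}

\paragraph{Closure Systems}
A \emph{closure system} on a finite set $E$ is a family $\cC\subseteq2^E$ that contains $E$ and is closed under intersection. Its members are the \emph{closed} sets. Its \emph{closure operator} $\rho$ maps $X\subseteq E$ to the smallest closed set containing $X$. The closure system \emph{generated} by $\cG\subseteq 2^E$ consists of $E$ and all intersections of members of $\cG$. A \emph{half-space} is a closed set $H$ whose complement $H^c$ is closed. It \emph{separates} $A$ from $B$ if $A\subseteq H$ and $B\subseteq H^c$.

We put $n=|E|$ and write $X+x$ and $X-x$ for $X\cup\{x\}$ and $X\setminus\{x\}$. The \emph{trace} of a set $F$ on $S$ is $F\cap S$, and $\cF|_S=\{F\cap S:F\in\cF\}$. Intervals, initial segments, and final segments of a linearly ordered set may be empty.

\paragraph{VC-Dimension}
A set $X$ is \emph{shattered} if $\cC|_X=2^X$. The \emph{VC-dimension} of $\cC$ is the largest size of a shattered set. An element $x\in X$ is \emph{extreme} in $X$ if $x\notin\rho(X-x)$. The following facts are well known (see, e.g.,~\cite{CHJL}). The proofs of Lemmas~\ref{lem:basic} and~\ref{lem:adv} are in Appendix~\ref{app}.

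\begin{lemma}\label{lem:basic}
Let $\cC$ be the closure system generated by $\cG$.
\begin{itemize}
\item[(i)] $X$ is shattered if and only if for every $x\in X$ there is a $G\in\cG$ with $X\setminus G=\{x\}$.
\item[(ii)] If $\cC$ has VC-dimension at most $d$, then every set has at most $d$ extreme elements, and every closed set is the closure of at most $d$ elements.
\end{itemize}
\end{lemma}

For $S\subseteq E$, the family $\cC|_S$ is a closure system on $S$ whose VC-dimension is at most that of $\cC$. We denote the family of its half-spaces by $\cH(S)$. Thus $P\subseteq S$ belongs to $\cH(S)$ if and only if
\begin{equation}\label{eq:split}
\rho(P)\cap (S\setminus P)=\emptyset\quad\text{and}\quad \rho(S\setminus P)\cap P=\emptyset .
\end{equation}
In particular, $\cH(S)|_T\subseteq\cH(T)$ for all $T\subseteq S$.

\paragraph{Closure Operator Calls}
As in~\cite{SHW}, an algorithm knows $E$ and obtains $\rho(X)$ for any $X\subseteq E$ by one \emph{call}. Only calls are counted. A \emph{randomized} algorithm may err with probability at most $1/3$ on each input, and its cost is its expected number of calls on the worst input. Constants in asymptotic notation may depend on $d$. All our bounds on calls from below use the following standard argument.

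\begin{lemma}\label{lem:adv}
Consider instances of a problem that differ only in their closure operators $\rho_0,\rho_1,\dots,\rho_\mu$. Suppose that
\begin{itemize}
\item[(a)] no output that is correct for $\rho_0$ is correct for any $\rho_j$ with $j\ge1$, and
\item[(b)] for every $X\subseteq E$ there is at most one $j$ with $\rho_j(X)\ne\rho_0(X)$.
\end{itemize}
Then every deterministic algorithm for these instances makes at least $\mu$ calls on $\rho_0$, and every randomized one makes at least $\mu/3$ calls in expectation.
\end{lemma}

In this situation we say that the problem \emph{requires $\mu$ calls}. The phrase always includes the bound $\mu/3$ for randomized algorithms.

\section{Half-Space Separation in Closure Systems of Bounded VC-Dimension}\label{sec:hss}

\begin{problem}[\sc Half-Space Separation, HSS$_d$]
\emph{Given} the closure operator of a closure system of VC-dimension at most $d$ and non-empty sets $A,B\subseteq E$, \emph{decide} whether some half-space separates $A$ from $B$.
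\end{problem}

Throughout this section, $d\ge2$ and $k=\lfloor d/2\rfloor$. The main result of the paper is the following.

\begin{theorem}\label{thm:main}
For every fixed $d\ge2$, the optimal number of closure operator calls for {\sc HSS}$_d$ is $\Theta(n^{\lfloor d/2\rfloor})$ for randomized algorithms. For deterministic algorithms it is $\Theta(n^{\lfloor d/2\rfloor})$ if $d\ge4$, and it lies between $\Omega(n)$ and $O(n\log n)$ if $d\in\{2,3\}$.
\end{theorem}

It follows from Theorems~\ref{thm:lower}, \ref{thm:rand}, and~\ref{thm:det} below. The next example explains the exponent.

\begin{example}\label{ex:paths}
Let $E$ be the disjoint union of $k$ linearly ordered sets of sizes $n_1,\dots,n_k\ge3$. Call a set closed if it meets each of them in an interval. The VC-dimension is $2k$. A half-space consists of an initial or a final segment of each of the $k$ orders, so there are $\prod_i 2n_i$ half-spaces. For balanced sizes this is $\Theta(n^k)$.

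The half-spaces shatter any set with two elements from each order, so Sauer's lemma cannot give a bound below $n^{2k}$. Their pairwise symmetric differences shatter any set with three elements from each order, so the theorem of~\cite{DM} cannot give a bound below $n^{\lfloor 3k/2\rfloor}$.
\end{example}

\subsection{The Lower Bound}

To apply Lemma~\ref{lem:adv}, we need many potential half-spaces that can be switched on one at a time. They should therefore be pairwise incomparable, which those of Example~\ref{ex:paths} are not. We use $k+1$ orders and choose initial segments of a fixed total length. For $k\ge2$, the additional order does not raise the VC-dimension.

Let $k\ge2$, $m_0,\dots,m_k\ge1$, and $s\ge0$ be integers. Put
\[
E=\{(i,t):0\le i\le k,\ 1\le t\le m_i\}\cup\{a,b\},\qquad a=(0,0),\quad b=(0,m_0+1).
\]
The elements with first coordinate $i$ form \emph{row} $i$, which is ordered by the second coordinate. For $z\in Z=\prod_{i=0}^k\{0,\dots,m_i\}$, let $|z|=\sum_i z_i$ and
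\[
D(z)=\{(i,t)\in E:t\le z_i\},\qquad U(z)=E\setminus D(z).
\]
Note that $a\in D(z)$ and $b\in U(z)$ for all $z$. Let $Z_s=\{z\in Z:|z|=s\}$. For $W\subseteq Z_s$, let $\cC_W$ be the closure system generated by the sets
\[
D(z)\ \text{ with $|z|<s$ or $z\in W$},\qquad\text{and}\qquad U(z)\ \text{ with $|z|\ge s$}.
\]
Its closure operator is denoted by $\rho_W$.

\begin{lemma}\label{lem:gadget}
Let $W\subseteq Z_s$.
\begin{itemize}
\item[(i)] $\cC_W$ has VC-dimension at most $2k$.
\item[(ii)] The half-spaces of $\cC_W$ separating $\{a\}$ from $\{b\}$ are exactly the sets $D(w)$ with $w\in W$.
\item[(iii)] For every $X\subseteq E$ there is at most one $w\in Z_s$ with $\rho_{\{w\}}(X)\ne\rho_\emptyset(X)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Suppose that $X$ is shattered and $|X|\ge2k+1$. Closed sets meet every row in an interval, so $X$ has at most two elements in each row. Hence $X$ meets all $k+1$ rows and has two elements in at least $k\ge2$ of them. Let $p\ne q$ be two such rows. Let $l_i\le u_i$ be the smallest and the largest $t$ with $(i,t)\in X$.

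By Lemma~\ref{lem:basic}(i), some generator omits $(p,u_p)$ and no other element of $X$. As it contains $(p,l_p)$, it has the form $D(z)$. Thus
\[
|z|\le s,\qquad z_p\ge l_p,\qquad z_i\ge u_i\quad\text{for } i\ne p .
\]
Likewise, a generator that omits only $(q,l_q)$ has the form $U(z')$, where
\[
|z'|\ge s,\qquad z'_q<u_q,\qquad z'_i<l_i\quad\text{for } i\ne q .
\]
Since $q\ne p$, we have $z'_q<u_q\le z_q$. For $i\ne q$ we have $z'_i<l_i\le z_i$. Hence $s\le|z'|<|z|\le s$, a contradiction.

(ii) For $w\in W$, both $D(w)$ and $U(w)$ are generators. Conversely, let $H$ be a half-space with $a\in H$ and $b\notin H$. Then $H$ is an intersection of generators $D(z)$. So $H=D(y)$, where $y$ is the coordinatewise minimum of their vectors, and consequently $|y|<s$ or $y\in W$. The closed set $H^c=U(y)$ omits $a$, so it lies in some generator $U(z')$. This means $z'\le y$ coordinatewise, whence $|y|\ge s$. Therefore $y\in W$.

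(iii) Adding the generator $D(w)$ changes the closure of $X$ only if $X\subseteq D(w)$ and $\rho_\emptyset(X)\not\subseteq D(w)$. In this case $b\notin X$. Let $\tp(X)$ be the coordinatewise smallest $y\in Z$ with $X\subseteq D(y)$, so that $\tp(X)\le w$. If $\tp(X)\ne w$, then $|\tp(X)|<s$. Then $D(\tp(X))$ is a generator of $\cC_\emptyset$, and $\rho_\emptyset(X)\subseteq D(\tp(X))\subseteq D(w)$. Hence only $w=\tp(X)$ can change the closure of $X$.
\end{proof}

\begin{theorem}\label{thm:lower}
For all $d\ge2$ and $n\ge k+3$, the {\sc HSS}$_d$ problem requires at least
\[
\frac{(n-1)^k}{(k+1)^{k+1}}
\]
calls, even if $A$ and $B$ are singletons.
\end{theorem}

\begin{proof}
Let first $k\ge2$. Put $m=\lfloor(n-2)/(k+1)\rfloor$ and choose $m_0,\dots,m_k\ge m$ with sum $n-2$. The $(m+1)^{k+1}$ vectors in $\{0,\dots,m\}^{k+1}$ have at most $(k+1)(m+1)$ different coordinate sums. Since $m+1\ge(n-1)/(k+1)$, there is an $s$ with
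\[
|Z_s|\ge\frac{(m+1)^k}{k+1}\ge\frac{(n-1)^k}{(k+1)^{k+1}} .
\]
Take $A=\{a\}$ and $B=\{b\}$. By Lemma~\ref{lem:gadget}, the operators $\rho_\emptyset$ and $\rho_{\{w\}}$ for $w\in Z_s$ define instances of {\sc HSS}$_d$ that satisfy the hypotheses of Lemma~\ref{lem:adv}.

Now let $k=1$. Take $E=\{1,\dots,n\}$, $A=\{1\}$, and $B=\{n\}$. For $0\le t<n$, use the generator $\{1,\dots,t\}$ if $t$ is even and $\{t+1,\dots,n\}$ if $t$ is odd. A closed set containing $1$ but not $n$ has the first form, and one containing $n$ but not $1$ has the second. Hence $A$ and $B$ are not separable. They become separable if we add the generator $\{1,\dots,t\}$ for one odd $t<n$. As $\{1,\dots,t-1\}$ is closed, this changes the closure of $X$ only if $\max X=t$. In all these systems the closed sets are intervals, so the VC-dimension is at most $2$. Lemma~\ref{lem:adv} applies with $\mu=\lfloor n/2\rfloor\ge(n-1)/4$.
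\end{proof}

If the VC-dimension is not restricted, the construction gives an unconditional counterpart of the NP-hardness result in~\cite{SHW}.

\begin{corollary}
For $n\ge5$, half-space separation in arbitrary closure systems requires $\binom{n-2}{\lfloor (n-2)/2\rfloor}$ calls.
\end{corollary}

\begin{proof}
Apply Lemmas~\ref{lem:adv} and~\ref{lem:gadget} with $k=n-3$, all $m_i=1$, and $s=\lfloor (n-2)/2\rfloor$.
\end{proof}

\begin{remark}
Assume the strong exponential time hypothesis~\cite{IP}, and let $d\ge4$ and $0<\varepsilon\le1$. Then {\sc HSS}$_d$ cannot be solved in time $O(n^{k-\varepsilon})$, even if the input includes a program that evaluates $\rho$ in time $O(n)$.

Indeed, let $\varphi$ be a CNF formula of bounded width with $v$ variables, where $k$ divides $v$. Put $m_1=\dots=m_k=2^{v/k}-1$ and $m_0=s=km_1$, so that $n=O(2^{v/k})$. The map $z\mapsto(z_1,\dots,z_k)$ identifies $Z_s$ with the set of truth assignments. Let $W$ consist of the satisfying ones. Among the generators containing a set $X$, there is a smallest one of the form $D(z)$ and a smallest one of the form $U(z)$, whenever one of that form exists. They can be found in time $O(n)$ with one evaluation of $\varphi$, and they determine $\rho_W(X)$. By Lemma~\ref{lem:gadget}, the assumed algorithm would decide the satisfiability of $\varphi$ in time $O(2^{(1-\varepsilon/k)v})$.
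\end{remark}

\subsection{The Number of Half-Spaces}

\begin{theorem}\label{thm:count}
For every $d\ge2$ there is a constant $c_d$ such that every closure system of VC-dimension at most $d$ on $n\ge1$ elements has at most $c_d\,n^{\lfloor d/2\rfloor}$ half-spaces.
\end{theorem}

By Example~\ref{ex:paths}, the exponent is best possible. The proof first represents the half-spaces by integer points in a space of bounded dimension, and then shows that too many such points force a large shattered set. For the first step we use the following result.

\begin{theorem}[{Atminas~\cite[Thm.~2.1]{Atminas}}]\label{thm:atminas}
For every $p$ there is an integer $\tau$ with the following property. Suppose that a finite bipartite graph contains, as an induced subgraph, neither a matching with $p$ edges nor the bipartite complement of such a matching. Then each of its two sides can be partitioned into $\tau$ possibly empty parts such that no pair of parts from opposite sides contains an induced matching with two edges.
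\end{theorem}

\begin{lemma}\label{lem:chains}
There is a constant $\tau=\tau(d)$ such that every closure system of VC-dimension at most $d$ admits partitions
\[
E=E_1\cup\dots\cup E_\tau,\qquad \cH(E)=\cH_1\cup\dots\cup\cH_\tau
\]
and linear orders $<_{ij}$ on $E_i$ such that every $H\in\cH_j$ meets $E_i$ in an initial segment of $<_{ij}$.
\end{lemma}

\begin{proof}
Consider the incidence graph between $E$ and $\cH(E)$. The bipartite complement of a matching with $d+1$ edges would give a set $X$ of $d+1$ elements such that, for each $x\in X$, some half-space $H$ satisfies $X\setminus H=\{x\}$. Then $X$ would be shattered by Lemma~\ref{lem:basic}(i). An induced matching with $d+1$ edges yields the same configuration after complementing its half-spaces. So Theorem~\ref{thm:atminas} applies with $p=d+1$. Its conclusion says that the traces of $\cH_j$ on $E_i$ form a chain under inclusion. The members of such a chain are initial segments of a common linear order.
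\end{proof}

Let $Y\subseteq\mathbb{Z}^\tau$. An \emph{$\ell$-grid} of $Y$ consists of a set $I$ of $\ell$ coordinates and integers $\alpha_i<\beta_i$ for $i\in I$, called \emph{cuts}, with the following property. Whenever we choose, for every $i\in I$, one of the \emph{lower}, \emph{middle}, and \emph{upper} ranges
\[
(-\infty,\alpha_i),\qquad[\alpha_i,\beta_i),\qquad[\beta_i,\infty),
\]
some $y\in Y$ has $y_i$ in the chosen range for all $i\in I$. The next lemma is a variant of the theorem of Klazar and Marcus~\cite{KM}, and the proof follows their method.

\begin{lemma}\label{lem:grid}
For all $\tau\ge1$ and $\ell\ge0$ there is an integer $\gamma_{\tau,\ell}$ such that every $Y\subseteq\{0,\dots,N-1\}^\tau$ without an $(\ell+1)$-grid has at most $\gamma_{\tau,\ell}N^\ell$ points.
\end{lemma}

\begin{proof}
We use induction on $\ell$. A set without a $1$-grid takes at most two values in each coordinate, so $\gamma_{\tau,0}=2^\tau$ works.

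Let $\ell\ge1$, $\gamma=\gamma_{\tau,\ell-1}$, and $r=2\gamma$. Let $f(N)$ be the largest size of a subset of $\{0,\dots,N-1\}^\tau$ without an $(\ell+1)$-grid. Consider a set $Y\subseteq\{0,\dots,rN-1\}^\tau$ without such a grid. Its \emph{blocks} are the non-empty sets
\[
Y_q=\{y\in Y:\lfloor y_i/r\rfloor=q_i\text{ for all } i\},\qquad q\in\{0,\dots,N-1\}^\tau .
\]
The set of their indices $q$ has no $(\ell+1)$-grid, since multiplying the cuts by $r$ would give one of $Y$. So there are at most $f(N)$ blocks.

Call a block \emph{heavy} if it has an $\ell$-grid. By translation and the induction hypothesis, every other block has at most $\gamma r^{\ell-1}=r^\ell/2$ points.

Label each heavy block $Y_q$ with one of its $\ell$-grids $(I,(\alpha_i,\beta_i)_{i\in I})$. The cuts satisfy $rq_i<\alpha_i<\beta_i<r(q_i+1)$. Hence there are at most $2^\tau(Nr^2)^\ell$ labels, and the label determines $q_i$ for all $i\in I$.

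Suppose that more than $2^\tau$ blocks have the same label. Then three of them have indices with $q_j<q'_j<q''_j$ in some coordinate $j$, and necessarily $j\notin I$. With the cuts $\alpha_j=rq'_j$ and $\beta_j=rq''_j$, these blocks lie in the lower, middle, and upper range of coordinate $j$, respectively. Each of them realizes every choice of ranges on $I$. This is an $(\ell+1)$-grid of $Y$, a contradiction.

Thus there are at most $4^\tau(Nr^2)^\ell$ heavy blocks, each with at most $r^\tau$ points. With $\Gamma=2\cdot4^\tau r^{\tau+\ell}$ we obtain
\[
f(rN)\le\tfrac12\, r^\ell f(N)+\tfrac12\,\Gamma\,(rN)^\ell .
\]
Since $f(1)=1$, it follows that $f(N)\le\Gamma N^\ell$ whenever $N$ is a power of $r$. As $f$ is monotone, we can take $\gamma_{\tau,\ell}=\Gamma r^\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Apply Lemma~\ref{lem:chains} and fix $j$. A half-space $H\in\cH_j$ is determined by the vector $(|H\cap E_i|)_{i=1}^\tau$. Let $Y\subseteq\{0,\dots,n\}^\tau$ be the set of these vectors. We claim that $Y$ has no $(k+1)$-grid.

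Suppose that $(I,(\alpha_i,\beta_i)_{i\in I})$ is one. Then $1\le\alpha_i<\beta_i\le|E_i|$ for all $i\in I$. Let $x_i$ and $x'_i$ be the $\alpha_i$-th and the $\beta_i$-th element of $E_i$ in the order $<_{ij}$, and let $X=\{x_i,x'_i:i\in I\}$. A half-space in $\cH_j$ contains neither of $x_i,x'_i$, only $x_i$, or both, according as its $i$-th coordinate is in the lower, middle, or upper range. Fix $i\in I$.
\begin{itemize}
\item Choose the middle range for $i$ and the upper range for all other coordinates in $I$. This gives a half-space $H$ with $X\setminus H=\{x'_i\}$.
\item Choose the middle range for $i$ and the lower range for all other coordinates in $I$. This gives a half-space $H$ with $X\cap H=\{x_i\}$. Its complement is closed and satisfies $X\setminus H^c=\{x_i\}$.
\end{itemize}
By Lemma~\ref{lem:basic}(i), $X$ is shattered. This is impossible, because $|X|=2k+2>d$.

Lemma~\ref{lem:grid} now gives $|\cH_j|\le\gamma_{\tau,k}(n+1)^k$. Summing over $j$ proves the theorem with $c_d=\tau\gamma_{\tau,k}2^k$.
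\end{proof}

\subsection{Optimal Algorithms}

Both algorithms in this section compute $\cH(E)$. After that, {\sc HSS}$_d$ can be answered for all pairs $A,B$ without further calls.

A \emph{split} of $S\subseteq E$ is a pair $(P,S\setminus P)$ with $P\in\cH(S)$. Alg.~\ref{alg} inserts the elements one by one and maintains all splits of the inserted set, together with the closures of their two sides. Calling $\rho$ for every split in every round could cost order $n^{k+1}$ calls. The algorithm avoids this by reusing stored closures and by choosing a random order. It does not need to know $d$.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{\sc Listing Half-Spaces}\label{alg}
\KwIn{closure operator $\rho$ on $E$}
\KwOut{$\cH(E)$}
choose a uniformly random order $e_1,\dots,e_n$ of $E$\;
$\cL_0\leftarrow\{(\emptyset,\emptyset)\}$; call and store $\rho(\emptyset)$\;
\For{$i=1,\dots,n$}{
 $\cL_i\leftarrow\emptyset$, $e\leftarrow e_i$\;
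 \ForEach{$(P,Q)\in\cL_{i-1}$}{
  \lIf{$e\in\rho(P)\setminus\rho(Q)$}{add $(P+e,Q)$ to $\cL_i$}
  \lIf{$e\in\rho(Q)\setminus\rho(P)$}{add $(P,Q+e)$ to $\cL_i$}
  \If{$e\notin\rho(P)\cup\rho(Q)$}{
   call and store $\rho(P+e)$ and $\rho(Q+e)$\label{line:call}\;
   \lIf{$\rho(P+e)\cap Q=\emptyset$}{add $(P+e,Q)$ to $\cL_i$}
   \lIf{$\rho(Q+e)\cap P=\emptyset$}{add $(P,Q+e)$ to $\cL_i$}
  }
 }
}
\Return{$\{P:(P,Q)\in\cL_n\}$}
\end{algorithm}

\begin{theorem}\label{thm:rand}
Alg.~\ref{alg} always returns $\cH(E)$. If the VC-dimension is at most $d$, where $d\ge2$, then its expected number of calls is $O(n^{\lfloor d/2\rfloor})$.
\end{theorem}

\begin{proof}
Let $S_i=\{e_1,\dots,e_i\}$. Every split of $S_i$ arises from a unique split $(P,Q)$ of $S_{i-1}$, its \emph{parent}, by adding $e=e_i$ to one side. By~\eqref{eq:split}, $(P+e,Q)$ is a split if and only if $e\notin\rho(Q)$ and $\rho(P+e)\cap Q=\emptyset$. If $e\in\rho(P)$, then $\rho(P+e)=\rho(P)$. In this case the second condition holds automatically and the closure is already stored. The case of $(P,Q+e)$ is symmetric. By induction, $\cL_i$ is the set of splits of $S_i$, and the closures of their sides are known.

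The splits of $S_0,\dots,S_n$ form a rooted tree under the parent relation. Call a node \emph{expensive} if Line~\ref{line:call} is executed for it. Let $M$ be the number of expensive nodes that have a child. Every node has at most two children, and only expensive nodes can have two. So the tree has at most $M+1$ leaves, and there are at most $2M+1$ expensive nodes. The algorithm therefore makes at most $4M+3$ calls.

If a split of $S_i$ has an expensive parent, then $e_i$ is extreme in the side containing it. Conditioned on the set $S_i$, the splits of $S_i$ are fixed and $e_i$ is uniformly distributed in $S_i$. By Lemma~\ref{lem:basic}(ii), the two sides of a split have at most $2d$ extreme elements together. Theorem~\ref{thm:count}, applied to $\cC|_{S_i}$, gives
\[
\mathbb{E}[M]\le\sum_{i=1}^n\frac{2d}{i}\,c_d\,i^k\le2d\,c_d\,n^k . \qedhere
\]
\end{proof}

The deterministic algorithm replaces the random order by a sequence of subsets derived from Lemma~\ref{lem:chains}. Let $\tau=\tau(d)$ and $K=\tau(2\tau)^\tau$.

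\begin{lemma}\label{lem:thin}
Let $T\subseteq S\subseteq E$, and let the VC-dimension be at most $d$. From $\cH(S)$ one can determine, without calls, a set $T^-\subseteq T$ with $|T^-|\le|T|/2$ such that every subset of $T^-$ is the trace of at most $K$ members of $\cH(S)|_T$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:chains} to $\cC|_S$. The parts $E_i$ and $\cH_j$ and the orders can be found from $\cH(S)$ by exhaustive search. For every pair $(i,j)$, list $T\cap E_i$ in the order $<_{ij}$ and mark the elements in positions $2\tau,4\tau,\dots$. Let $T^-$ be the set of all marked elements. Then
\[
|T^-|\le\sum_{j=1}^\tau\sum_{i=1}^\tau\frac{|T\cap E_i|}{2\tau}=\frac{|T|}2 .
\]
For $H\in\cH_j$, the set $H\cap T\cap E_i$ is an initial segment of this list. If its length is $\lambda$, then $H\cap T^-$ and $j$ determine $\lfloor\lambda/(2\tau)\rfloor$, which leaves at most $2\tau$ values for $\lambda$. So for each of the $\tau$ values of $j$, the trace $H\cap T^-$ leaves at most $(2\tau)^\tau$ possibilities for $H\cap T$.
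\end{proof}

\begin{theorem}\label{thm:det}
For closure systems of VC-dimension at most $d$, the family $\cH(E)$ can be computed deterministically with $O(n^{\lfloor d/2\rfloor})$ calls if $d\ge4$, and with $O(n\log n)$ calls if $d\in\{2,3\}$.
\end{theorem}

\begin{proof}
We compute $\cH(S)$ recursively. For $|S|=1$ it suffices to call $\rho(\emptyset)$. Otherwise, partition $S$ into sets $S'$ and $S''$ whose sizes differ by at most one, and compute $\cH(S')$ and $\cH(S'')$. We then know the family
\[
\cF=\{P'\cup P'':P'\in\cH(S'),\ P''\in\cH(S'')\},
\]
which contains $\cH(S)$.

Put $T_0=S$. While $T_t\ne\emptyset$, apply Lemma~\ref{lem:thin} to $T_t\cap S'\subseteq S'$ and to $T_t\cap S''\subseteq S''$, and let $T_{t+1}$ be the union of the two resulting sets. Then $|T_{t+1}|\le|T_t|/2$, and every subset of $T_{t+1}$ is the trace of at most $K^2$ members of $\cF|_{T_t}$. The sequence ends with some $T_u=\emptyset$.

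We compute the families $\cF_t=\cF|_{T_t}\cap\cH(T_t)$ for $t=u,\dots,0$. We have $\cF_u=\{\emptyset\}$ and $\cF_0=\cH(S)$. Every member of $\cF_t$ has its trace on $T_{t+1}$ in $\cF_{t+1}$. So there are at most $K^2|\cF_{t+1}|$ candidates for $\cF_t$, and each can be tested by~\eqref{eq:split} with two calls. By Theorem~\ref{thm:count}, the number of these calls is at most
\[
2K^2\sum_{t=1}^u|\cH(T_t)|\le2K^2\Bigl(1+c_d\sum_{t\ge1}\bigl(|S|/2^t\bigr)^k\Bigr)=O(|S|^k).
\]
The worst-case number $g(n)$ of calls thus satisfies
\[
g(n)\le g(\lfloor n/2\rfloor)+g(\lceil n/2\rceil)+O(n^k).
\]
Hence $g(n)=O(n^k)$ for $k\ge2$, and $g(n)=O(n\log n)$ for $k=1$.
\end{proof}

\section{Maximal and Maximum Closed Set Separation}\label{sec:max}

A \emph{closed set separation} of non-empty sets $A$ and $B$ is a pair of disjoint closed sets $H_1\supseteq A$ and $H_2\supseteq B$. The \emph{maximal} closed set separation problem asks for a separation in which neither set can be enlarged, or for the answer ``No'' if there is no separation. The \emph{maximum} version asks whether there is a separation with $|H_1|+|H_2|$ at least a given integer. Both appear in~\cite{SHW}. They lie at opposite ends of the range between $n$ and $n^d$ calls.

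The bound $2n-2$ in the next proposition is from~\cite{SHW}. We only show that it is attained at VC-dimension $2$. Our instance differs from the one in~\cite{SHW} in that all singletons are closed. This ensures that a call on a singleton cannot detect two modifications at once.

\begin{proposition}
For $d\ge2$ and $n\ge3$, maximal closed set separation in closure systems of VC-dimension at most $d$ requires $2n-2$ calls. The greedy algorithm of~\cite{SHW} therefore remains optimal among deterministic algorithms.
\end{proposition}

\begin{proof}
Let $\cC_0$ consist of $\emptyset$, $E$, and all singletons, and let $A=\{a\}$ and $B=\{b\}$ with $a\ne b$. The only solution is $(\{a\},\{b\})$. Consider the $2n-2$ closure systems obtained by deleting $\{a\}$, deleting $\{b\}$, or adding one pair $\{a,e\}$ or $\{b,e\}$ with $e\notin\{a,b\}$. In none of them is $(\{a\},\{b\})$ a solution. Each modification changes only the closure of the deleted or added set. In each system at most one pair has a closure other than $E$, so no three elements are shattered. Now apply Lemma~\ref{lem:adv}.
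\end{proof}

\begin{proposition}
For $d\ge2$ and $n\ge d+2$, maximum closed set separation in closure systems of VC-dimension at most $d$ requires $\binom{n-2}{d}$ calls, and it can be solved with $\sum_{i\le d}\binom ni$ calls.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:basic}(ii), calls on all sets of size at most $d$ return all closed sets. This gives the upper bound.

For the lower bound, let $A=\{a\}$, $B=\{b\}$ with $a\ne b$, and $R=E\setminus\{a,b\}$. Put
\[
\cC_0=\{\emptyset,\{b\},E\}\cup\{Y+a:Y\subseteq R,\ |Y|<d\}.
\]
For each $d$-element set $T\subseteq R$, let $\cC_T=\cC_0\cup\{T+a\}$. All these families are closure systems. The largest separation has total size $d+1$ in $\cC_0$ and $d+2$ in $\cC_T$. The two closure operators differ only on $T$ and $T+a$.

It remains to bound the VC-dimension of $\cC_T$, and with it that of $\cC_0$. Suppose that $X$ is shattered and $|X|=d+1\ge3$. Then $b\notin X$, because $b$ and any further element have closure $E$. Also $a\notin X$, because $a$ lies in the closure of every element of $R$. So $X\subseteq R$. But $T$ is the only $d$-element subset of $R$ whose closure is not $E$, and $X$ has $d+1$ subsets of size $d$. This contradiction shows that Lemma~\ref{lem:adv} applies with $\mu=\binom{n-2}d$.
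\end{proof}

\section{Kakutani Closure Systems}\label{sec:kak}

A closure system is \emph{Kakutani} if any two disjoint closed sets are separated by a half-space. Without a bound on the VC-dimension, deciding this property takes exponentially many calls~\cite{SHW}. For VC-dimension at most $d$, Lemma~\ref{lem:basic}(ii) gives the upper bound $O(n^d)$. The following lower bound exceeds the cost of listing all half-spaces whenever $d$ is odd.

\begin{theorem}\label{thm:kak}
For every fixed $d\ge3$, deciding whether a closure system of VC-dimension at most $d$ is Kakutani requires $\Omega(n^{\lceil d/2\rceil})$ calls.
\end{theorem}

\begin{proof}
Let $c=\lceil d/2\rceil\ge2$, so that $2c-1\le d$. Let $E$ consist of an element $o$ and disjoint linearly ordered sets $L_1,\dots,L_c$, each with at least $m=\lfloor(n-1)/c\rfloor\ge3$ elements. Let $\cC_0$ be the family of all sets $C$ that meet every $L_i$ in an interval and satisfy one of the following conditions:
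\begin{itemize}
\item[(a)] $o\notin C$, and $C$ is disjoint from some $L_j$;
\item[(b)] $o\in C$, and $C\cap L_1$ is an initial segment of $L_1$.
\end{itemize}
This family contains $E$ and is closed under intersection.

We first show that $\cC_0$ is Kakutani. Let $C$ and $C'$ be disjoint closed sets. We can name them so that $o\notin C$ and every element of $C'\cap L_1$ precedes every element of $C\cap L_1$. Indeed, if one of the sets contains $o$, we call it $C'$ and use (b). Otherwise we order the two disjoint intervals of $L_1$. For each $i$, choose an initial or final segment $H_i$ of $L_i$ that contains $C\cap L_i$ and avoids $C'$. We can do this so that $H_1$ is a final segment and $H_i=\emptyset$ whenever $C\cap L_i=\emptyset$. Then $H=\bigcup_iH_i$ is closed by (a) and $H^c$ is closed by (b). So $H$ separates $C$ from $C'$.

Now let $T$ consist of one element from each $L_i$, none of them first or last in its order. There are at least $(m-2)^c$ such sets. All proper subsets of $T$ belong to $\cC_0$. Hence $\cC_T=\cC_0\cup\{T\}$ is a closure system whose operator differs from that of $\cC_0$ only on $T$. The sets $T$ and $\{o\}$ are disjoint and closed in $\cC_T$. The only closed set that contains $T$ and avoids $o$ is $T$ itself, and its complement is not closed. So $\cC_T$ is not Kakutani.

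Finally, suppose that $\cC_T$ shatters a set $X$ with $|X|\ge2c$. Then $X$ has at most two elements in each $L_i$, so it meets every $L_i$. Moreover, it contains $o$ or two elements of $L_1$. Let $x=o$ in the first case, and otherwise let $x$ be the smaller of these two elements. The set $X-x$ meets every $L_i$ and has more than $c=|T|$ elements. Its closure is therefore of type (b) and contains $x$, a contradiction. Thus $\cC_T$ and $\cC_0$ have VC-dimension at most $2c-1\le d$, and Lemma~\ref{lem:adv} applies with $\mu\ge(m-2)^c$.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}

Three questions remain open. The first is whether a deterministic algorithm can solve half-space separation with $O(n)$ calls for $d\in\{2,3\}$. The second is the exponent of the Kakutani problem, which lies between $\lceil d/2\rceil$ and $d$ for $d\ge3$.

The third concerns the constant $c_d$ in Theorem~\ref{thm:count}. Our proof makes it very large, since the bound on $\tau$ in~\cite{Atminas} is already doubly exponential. Example~\ref{ex:paths} has about $(2n/k)^k$ half-spaces. It would be interesting to know whether $(Cn/d)^{\lfloor d/2\rfloor}$ is an upper bound for all $n\ge d\ge2$, with an absolute constant $C$. By the proof of Theorem~\ref{thm:rand}, any improvement of $c_d$ carries over to Alg.~\ref{alg}.

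\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(i) Let $X$ be shattered and $x\in X$. Some closed set has trace $X-x$ on $X$. It is an intersection of generators, and one of them omits $x$. Conversely, suppose that $X\setminus G_x=\{x\}$ with $G_x\in\cG$ for all $x\in X$. Then every $Y\subseteq X$ is the trace of the closed set $\bigcap_{x\in X\setminus Y}G_x$.

(ii) Let $X$ be the set of extreme elements of a set $P$. For $x\in X$, the closed set $\rho(P-x)$ omits $x$ and no other element of $X$. By (i) with $\cG=\cC$, the set $X$ is shattered, so $|X|\le d$. For the second claim, let $C$ be closed and let $P$ be minimal with $\rho(P)=C$. Every element of $P$ is extreme in $P$, so $|P|\le d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:adv}]
Run the algorithm on $\rho_0$ and on $\rho_j$ with the same random bits. Let $\mathcal{E}_j$ be the event that the run on $\rho_0$ makes a call on a set $X$ with $\rho_j(X)\ne\rho_0(X)$. Outside $\mathcal{E}_j$ the two runs coincide. An output that is correct for $\rho_0$ has probability at least $2/3$ in the first run and, by (a), at most $1/3$ in the second. Hence $\Pr[\mathcal{E}_j]\ge1/3$, and $\Pr[\mathcal{E}_j]=1$ for a deterministic algorithm. By (b), the number of calls on $\rho_0$ is at least the number of events $\mathcal{E}_j$ that occur. Taking expectations proves the claim.
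\end{proof}

\end{document}
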